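# Preconditioned Primal-Dual Gradient Methods without Surjectivity: A Necessary and Sufficient Condition on the Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned primal-dual gradient method (PPDG) of Guo, Wang and Xiao addresses nonconvex problems of the form $f(x)+h(Ax)$. It was analyzed for surjective $A$ with a matrix preconditioner, but it is implemented with a scalar preconditioner on operators that are not surjective. We characterize the pairs $(h,A)$ for which the implemented method has a stepsize $\alpha$ that works for every $L$-smooth loss and for every weight and offset of the regularizer. The criterion is positivity of a number $s\in[0,1]$ that measures the surjectivity of $A$ along the directions in which a multiplier can move. If $\alpha L\le s^2/3$, we prove subsequence convergence, and global convergence of bounded sequences for definable data. If $s<1/8$ and $\alpha L>4s$, we construct periodic orbits. Every coordinatewise separable regularizer satisfies the criterion for every $A$. For $\ell_0$ gradient regularization of $n\times n$ images, the threshold for $\alpha L$ is asymptotic to $\pi^2/(8n^4)$. For isotropic total variation, no stepsize works for all losses.

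## 1 Introduction

We study the composite optimization problem
$$
\min_{x\in\mathbb X}\ f(x)+h(Ax),\tag{1.1}
$$
in which $f$ has an $L$-Lipschitz gradient, $A:\mathbb X\to\mathbb Y$ is a nonzero linear map between Euclidean spaces, and neither $f$ nor $h:\mathbb Y\to(-\infty,+\infty]$ need be convex. Guo, Wang and Xiao [9] proposed the iteration
$$
x^{k+1}=x^k-\alpha(\nabla f(x^k)+A^Ty^k),\qquad 
y^{k+1}=\operatorname{prox}^M_{h^*}\big(y^k+M^{-1}A(2x^{k+1}-x^k)\big),\tag{1.2}
$$
a preconditioned form of the Condat–Vũ method [5, 16]. It seeks a critical point of
$$
\mathcal L(x,y)=f(x)+\langle y,Ax\rangle-h^*(y).
$$
Their convergence theory assumes that $A$ is surjective and $M=\alpha AA^T$, and it allows any $\alpha<1/(3L)$, whatever the regularizer. Their experiments use $M=\alpha\|A\|^2I$, and the operators in their imaging and fused lasso models are not surjective.

Surjectivity is a common hypothesis for nonconvex splitting methods [4, 11], and several substitutes are known. Zhang and Luo [17, 18] treat polyhedral constraints by adding an averaged proximal center to the algorithm. Tapia-Riera, Castera and Papadakis [14] assume that the composed function is smooth. Atenas and Solodov [1] let the stepsizes vanish.

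The closest result is due to Lin, Yang, Chen and Ma [12]. They prove that fixed-penalty ADMM, including versions with a gradient step, converges for a sufficiently large penalty under a subtransversality condition at the KKT points. They also show that a Hölder version of that condition is not enough. Their theorem allows nonconvex constraints and proximal steps, which we do not consider. It gives a sufficient condition, with a threshold that depends on the individual problem.

We ask **for which regularizers the implemented method retains a stepsize rule like that of [9]**. Let $M=\alpha\|A\|^2I$ and consider the problems
$$
\min_x\ f(x)+t\,h(Ax+q),\qquad t>0,\quad q\in\operatorname{dom}h^{**}-\operatorname{ran}A .\tag{1.3}
$$
Call $\ell>0$ *safe* for $(h,A)$ if, for all these problems and whenever $\alpha L\le\ell$, every cluster point of every bounded PPDG sequence is a critical point of the corresponding Lagrangian. Let $\ell^*(h,A)$ be the supremum of the safe values, or $0$ if there are none.

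**Contributions.** The answer is given by the *restricted surjectivity modulus* $s=s(h,A)$ of Definition 2.1.

- We prove that $\ell^*>0$ if and only if $s>0$. More precisely, for an absolute constant $C$,
$$
\ell^*\ge\max\{s^2/3,\ s^2-Cs^4\},\qquad\text{and}\qquad \ell^*\le4s\quad\text{if }s<1/8 .\tag{1.4}
$$
The only assumption on $h$ is that $h^{**}$ is proper.
- For $\alpha L\le s^2/3$ we construct a Lyapunov function. It gives an $o(k^{-1/2})$ residual bound, conditions that guarantee bounded iterates, and global convergence for definable data. The stepsize range of [9] is recovered as the case $s=1$.
- We show that $s>0$ for every coordinatewise separable $h$ and every $A$. If $h^{**}$ is polyhedral and $s<1$, then $s^2-Cs^4\le\ell^*\le s^2$. In contrast, isotropic total variation admits periodic orbits at every stepsize, even with a fixed weight and no offset.

**Organization.** Section 2 proves convergence and Section 3 constructs periodic orbits. Section 4 evaluates the threshold for particular regularizers. The bound $s^2-Cs^4$ is proved in the Appendix.

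**Notation.** We write $H=h^{**}$ and assume throughout that $H$ is proper. Its Moreau envelope is
$$
H_\delta(u)=\min_w\Big\{H(w)+\frac{\|u-w\|^2}{2\delta}\Big\}.
$$
The gradient $\nabla H_\delta$ is Lipschitz. Where it is differentiable, its Jacobian $\nabla^2H_\delta$ is symmetric with spectrum in $[0,1/\delta]$. We put
$$
\phi_q(x)=H(Ax+q),\qquad \phi=\phi_0,\qquad F=f+\phi .
$$
The set $\operatorname{crit}\mathcal L$ consists of the pairs with $\nabla f(x)+A^Ty=0$ and $Ax\in\partial h^*(y)$. These are the fixed points of (1.2). The orthogonal projection onto a subspace $U$ is $P_U$.

## 2 PPDG without surjectivity

### 2.1 The algorithm and the modulus

**Definition 2.1.** Let $\mathcal V$ be the set of nonzero vectors $\nabla^2H_\delta(u)Ax$, where $\delta>0$, $x\in\mathbb X$, and $\nabla H_\delta$ is differentiable at $u$. Put
$$
s(h,A)=\inf_{v\in\mathcal V}\frac{\|A^Tv\|}{\|A\|\,\|v\|},
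$$
with $s=1$ if $\mathcal V$ is empty.

The elements of $\mathcal V$ are the first-order responses of a smoothed multiplier to a move of $x$. Surjectivity would require the same quotient to be bounded away from zero for all nonzero $v\in\mathbb Y$. Translating $h$, or rescaling its values or its argument, leaves the cone $\mathcal V$ unchanged. Hence all problems (1.3) have the same modulus.

We normalize the iteration as follows. With $S=(M/\alpha)^{1/2}$, replace $f,h,A,y$ by $\alpha f$, $\alpha h\circ S$, $S^{-1}A$, $\alpha Sy$. Then (1.2) becomes
$$
x^{k+1}=x^k-\nabla f(x^k)-A^Ty^k,\qquad y^{k+1}=\operatorname{prox}_{h^*}\big(y^k+A(2x^{k+1}-x^k)\big).\tag{2.1}
$$
Now $\nabla f$ has Lipschitz constant $\ell=\alpha L$, and
$$
\|A\|\le1,\qquad s=\min\Big\{1,\ \inf_{v\in\mathcal V}\frac{\|A^Tv\|}{\|v\|}\Big\}.\tag{2.2}
$$
All lemmas and proofs use this normalization. The following assumption holds throughout Section 2.

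**Assumption 1.** The function $\phi$ is proper and $s>0$.

*Remark 2.2.*

(i) Our general results use only (2.1) and (2.2). They therefore apply to every positive definite $M\succeq\alpha AA^T$, with $s$ computed from (2.2). If $A$ is surjective and $M=\alpha AA^T$, the normalized operator satisfies $AA^T=I$, so $s=1$.

(ii) Since $h^*=H^*$, PPDG cannot distinguish $h$ from $H$. Its natural targets are the stationary points of $F$. Such a point $\bar x$ is also Fréchet stationary for (1.1) if $h(A\bar x)=H(A\bar x)$.

### 2.2 Conjugate duality and a gap function

For $y\in\operatorname{dom}h^*$ define
$$
G(y)=h^*(y)-\phi^*(A^Ty).
$$
The Fenchel–Young inequality gives
$$
\phi_q^*(A^Ty)\le h^*(y)-\langle y,q\rangle,\tag{2.3}
$$
with equality if $y\in\partial H(Ax+q)$ for some $x$. In particular, $0\le G(y)<\infty$. The next lemma takes the place of surjectivity.

**Lemma 2.3.** Let $y'\in\partial H(Ax'+q)$.

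(i) There is $\tilde x\in\partial\phi^*(A^Ty')$ with $\|\tilde x-x'\|\le\|q\|/s$.

(ii) For every $y\in\operatorname{dom}h^*$,
$$
G(y')\le G(y)+\langle y'-y,q\rangle+s^{-1}\|q\|\,\|A^T(y'-y)\| .
$$

*Proof.* Fix $\delta,\varepsilon>0$ and let
$$
\Phi(p,w)=\max_x\Big\{\langle p,x\rangle-H_\delta(Ax+w)-\frac\varepsilon2\|x\|^2\Big\}.
$$
The maximizer is $X(p,w)=\nabla_p\Phi(p,w)$. We first show that it is $s^{-1}$-Lipschitz in $w$.

Fix $p$ and put $u=AX+w$, so that $\varepsilon X=p-A^T\nabla H_\delta(u)$. By strong convexity, $X$ is Lipschitz in $w$. Also, $w=u-AX$ is a Lipschitz function of $u$, and Lipschitz maps of $\mathbb Y$ preserve null sets. By Rademacher's theorem, for almost every $w$ both $\partial_wX$ and $W=\nabla^2H_\delta(u)$ exist, and then
$$
\partial_wX=-(\varepsilon I+A^TWA)^{-1}A^TW .
$$
The transpose of this matrix sends $b$ to $-v$, where $v=WAx$ and $b=\varepsilon x+A^Tv$. Since $\langle x,A^Tv\rangle\ge0$, we have $\|b\|\ge\|A^Tv\|\ge s\|v\|$. Thus $\|\partial_wX\|\le1/s$ almost everywhere, which proves the claim.

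It follows that $\Phi(\cdot,0)-\Phi(\cdot,q)$ has Lipschitz constant $\|q\|/s$. Let $\delta\downarrow0$. Then $H_\delta\uparrow H$, and coercivity allows us to pass to the limit in the maxima. Next let $\varepsilon\downarrow0$, which only interchanges two suprema. Since $\phi$ and $\phi_q$ are proper, we obtain, for all $p,p'$,
$$
\phi^*(p)+\phi_q^*(p')\le\phi^*(p')+\phi_q^*(p)+s^{-1}\|q\|\,\|p-p'\| .\tag{2.4}
$$
Taking $p=A^Ty$ and $p'=A^Ty'$ and using (2.3) proves (ii).

For (i), keep $p'=A^Ty'$ and note that $x'\in\partial\phi_q^*(p')$. Exchanging $p$ and $p'$ in (2.4) gives
$$
\phi^*(p)+s^{-1}\|q\|\,\|p-p'\|\ge\phi^*(p')+\langle x',p-p'\rangle\qquad\text{for all }p .
$$
The sum rule for convex subdifferentials now yields (i). ∎

### 2.3 A Lyapunov function

Write $\mathcal L_k=\mathcal L(x^k,y^k)$, $G_k=G(y^k)$, and
$$
d_k=x^{k+1}-x^k,\qquad e_k=y^{k+1}-y^k,\qquad r_k=\nabla f(x^{k+1})-\nabla f(x^k),
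$$
$$
a_k=A^Te_k,\qquad c_k=(I-AA^T)^{1/2}e_k .
$$
Then $\|e_k\|^2=\|a_k\|^2+\|c_k\|^2$ and $\|r_k\|\le\ell\|d_k\|$. By (2.1),
$$
d_{k+1}=d_k-a_k-r_k,\qquad g^{k+1}:=A(x^{k+1}+d_k)-e_k\in\partial h^*(y^{k+1}).\tag{2.5}
$$

**Lemma 2.4.** For $k\ge1$,
$$
\mathcal L_{k+1}-\mathcal L_k\le\Big(\frac\ell2-1\Big)\|d_k\|^2+\langle c_k,c_{k-1}\rangle-\langle a_k,r_{k-1}\rangle,\tag{2.6}
$$
$$
0\le\langle a_k,d_k-r_{k-1}\rangle-\|e_k\|^2+\langle c_k,c_{k-1}\rangle,\tag{2.7}
$$
$$
2(G_{k+1}-G_k)\le s^{-2}\|a_k\|^2-\|e_k\|^2 .\tag{2.8}
$$

*Proof.* The descent lemma for $f$ and the subgradient inequality for $h^*$ at $y^k$ give
$$
\mathcal L_{k+1}-\mathcal L_k\le(\ell/2-1)\|d_k\|^2+\langle e_k,Ax^{k+1}-g^k\rangle .
$$
By (2.5), $Ax^{k+1}-g^k=(I-AA^T)e_{k-1}-Ar_{k-1}$, which proves (2.6). Since $g^{k+1}-Ax^{k+1}=Ad_k-e_k$, the right side of (2.7) equals $\langle e_k,g^{k+1}-g^k\rangle$, and this is nonnegative by monotonicity. Finally, Lemma 2.3(ii) with $q=-e_k$ gives
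$$
G_{k+1}-G_k\le-\|e_k\|^2+s^{-1}\|e_k\|\,\|a_k\|,
$$
and (2.8) follows from Young's inequality. ∎

Inequality (2.8) says that the usual consequence of surjectivity, $\|e_k\|^2\le s^{-2}\|A^Te_k\|^2$, holds up to a telescoping term. This suggests adding a multiple of $G$ to the Lagrangian. A dual gap plays a related role in the potential of Zhang and Luo [17], and dual increments are also controlled cumulatively in [12].

Put $\mu=1.01/s^2$ and, for $k\ge1$,
$$
\mathscr L_k=\mathcal L_k+2.02\,G_k+\mu\|d_{k-1}-a_{k-1}\|^2+\Big(\mu+\frac12\Big)\|c_{k-1}\|^2+0.48\,\|d_{k-1}\|^2 .
$$
Let $\Delta_k=(\|d_k\|^2+\|e_k\|^2)^{1/2}$.

**Lemma 2.5.** If $\ell\le s^2/3$, then $\mathscr L_{k+1}+\Delta_k^2/100\le\mathscr L_k$ for $k\ge1$.

*Proof.* By enlarging the Lipschitz constant, we may assume $\ell=s^2/3$. Then $m:=\mu\ell=1.01/3$ and $\ell\le1/3$. Write $d,e,a,c$ for the vectors with index $k$, and write $r=r_{k-1}$.

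Add (2.6), $2\mu$ times (2.7), and $1.01$ times (2.8). Using $d_{k-1}-a_{k-1}=d+r$ and $\|d_{k-1}\|\ge\|r\|/\ell$, we get
$$
\begin{aligned}
\mathscr L_{k+1}-\mathscr L_k\le{}&\Big(\frac\ell2-0.52\Big)\|d\|^2-\frac{\|e\|^2}{100}-\Big(\mu+\frac12\Big)\|c-c_{k-1}\|^2\\
&-\|a\|^2-(1+2\mu)\langle a,r\rangle-2\mu\langle d,r\rangle-\Big(\mu+\frac{0.48}{\ell^2}\Big)\|r\|^2 .
\end{aligned}
$$
Young's inequality gives
$$
-\|a\|^2-(1+2\mu)\langle a,r\rangle\le\Big(\mu+\frac12\Big)^2\|r\|^2,\qquad -2\mu\langle d,r\rangle\le m\|d\|^2+\frac m{\ell^2}\|r\|^2 .
$$
The resulting coefficient of $\|r\|^2/\ell^2$ is $m^2+m+\ell^2/4-0.48<0$. The coefficient of $\|d\|^2$ is $\ell/2-0.52+m\le-1/60$. ∎

By (2.5), $g^k=A(x^k+d_{k-1}-a_{k-1})-(I-AA^T)e_{k-1}$. Lemma 2.3(i) therefore provides points
$$
\tilde x^k=x^k+d_{k-1}-a_{k-1}+\eta_k\in\partial\phi^*(A^Ty^k),\qquad\|\eta_k\|\le\|c_{k-1}\|/s .\tag{2.9}
$$

**Lemma 2.6.** If $\ell\le s^2/3$, then $\mathscr L_k\ge F(\tilde x^k)+G_k$ for $k\ge1$.

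*Proof.* Let $w=\tilde x^k-x^k$. The Fenchel equality for (2.9) and the descent lemma give
$$
\mathcal L_k+G_k=f(x^k)+\phi(\tilde x^k)-\langle A^Ty^k,w\rangle\ge F(\tilde x^k)+\langle d_k,w\rangle-\frac\ell2\|w\|^2 .
$$
Since $d_k=w-\eta_k-r_{k-1}$, the sum of the last two terms is at least
$$
\Big(\frac12-\ell\Big)\|w\|^2-\frac{\|c_{k-1}\|^2}{2s^2}-\frac\ell2\|d_{k-1}\|^2 .
$$
The quadratic terms in $\mathscr L_k$ absorb both negative terms. ∎

### 2.4 Subsequence convergence

**Theorem 2.7.** Let $\alpha L\le s^2/3$. Suppose that $\inf F>-\infty$ or that $\{(x^k,y^k)\}$ is bounded. Then:

(i) $\sum_k\Delta_k^2<\infty$, and
$$
\min_{1\le j\le k}\Big\{\|\nabla f(x^j)+A^Ty^j\|+\operatorname{dist}\big(Ax^j,\partial h^*(y^j)\big)\Big\}=o(k^{-1/2}).
$$

(ii) Every cluster point of $\{(x^k,y^k)\}$ lies in $\operatorname{crit}\mathcal L$. Every cluster point $\bar x$ of $\{x^k\}$ satisfies $0\in\nabla f(\bar x)+\partial\phi(\bar x)$.

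(iii) If $F$ is coercive and $\operatorname{ran}A$ meets the interior of $\operatorname{dom}H$, then $\{(x^k,y^k)\}$ is bounded.

*Proof.* Under either hypothesis, $F(\tilde x^k)$ is bounded below. Lemmas 2.5 and 2.6 then give $\sum_k\Delta_k^2<\infty$. Moreover,
$$
\nabla f(x^k)+A^Ty^k=-d_k,\qquad g^k-Ax^k=Ad_{k-1}-e_{k-1}.\tag{2.10}
$$
The residuals are thus square summable, which proves (i). We also have $A^Ty^k\in\partial\phi(\tilde x^k)$ and $\tilde x^k-x^k\to0$. Since $\partial h^*$ and $\partial\phi$ have closed graphs, (ii) follows.

For (iii), Lemmas 2.5 and 2.6 show that $\tilde x^k$ and $G_k$ are bounded. Hence so are $x^k$ and $A^Ty^k$. It follows that
$$
h^*(y^k)=G_k+\langle A^Ty^k,\tilde x^k\rangle-\phi(\tilde x^k)
$$
is bounded above. Choose a ball of radius $\varepsilon$ around some $Ax_0$ on which $H\le C_0$. Then $h^*(y^k)\ge\langle A^Ty^k,x_0\rangle+\varepsilon\|y^k\|-C_0$, so $y^k$ is bounded. ∎

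For small $s$, the factor $1/3$ can be raised to almost $1$. The proof is in the Appendix.

**Theorem 2.8.** There is an absolute constant $C$ such that, if $\alpha L\le s^2-Cs^4$, conclusions (i) and (ii) of Theorem 2.7 hold for every bounded PPDG sequence.

### 2.5 Global convergence for definable data

We use the Kurdyka–Łojasiewicz inequality on manifolds [2, Section 4]. It states that if $\psi$ is a positive definable $C^1$ function on a bounded definable $C^1$ manifold, then there are $\eta>0$ and a continuous increasing definable function $\varphi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, such that
$$
\varphi(0)=0,\qquad \varphi'(\psi)\,\|\nabla\psi\|\ge1\quad\text{wherever }\psi<\eta .
$$
Here $\nabla\psi$ is the gradient along the manifold. We may take $\varphi$ concave: $\varphi'$ is monotone near $0$, and if it is increasing, a linear function can replace $\varphi$.

**Theorem 2.9.** Let $f$ and $h$ be definable in a common o-minimal structure, for example semialgebraic, and let $\alpha L\le s^2/3$. Then every bounded PPDG sequence satisfies $\sum_k\Delta_k<\infty$ and converges to a point of $\operatorname{crit}\mathcal L$.

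*Proof.* The number $\mathscr L_k$ is the value at $(x^k,y^k,d_{k-1},e_{k-1})$ of the definable function
$$
f(x)+\langle y,Ax\rangle+1.02\,h^*(y)-2.02\,\phi^*(A^Ty)+(\text{a quadratic form in }d,e).
$$
Partition $\operatorname{dom}h^*$ into finitely many definable $C^1$ manifolds on which $h^*$ and $\phi^*\circ A^T$ are $C^1$. On the manifold containing $y^k$, their gradients are the tangential projections of the subgradients $g^k$ and $A\tilde x^k$. The $y$-gradient of the displayed function is therefore the projection of
$$
1.02\,(g^k-Ax^k)-2.02\,A(\tilde x^k-x^k).
$$
By (2.5), (2.9) and (2.10), the whole gradient has norm at most $C_1\Delta_{k-1}$ for a constant $C_1$.

Let $\mathscr L_\infty=\lim_k\mathscr L_k$. If this value is attained, the sequence is eventually constant. Otherwise, subtract $\mathscr L_\infty$ from the function and apply the Kurdyka–Łojasiewicz inequality on each of the finitely many product manifolds, restricted to a large open ball and to the set where the difference is positive. Let $\varphi$ be the sum of the resulting functions, and put $\varphi_k=\varphi(\mathscr L_k-\mathscr L_\infty)$. Concavity and Lemma 2.5 give, for large $k$,
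$$
\Delta_k^2\le100\,C_1\Delta_{k-1}(\varphi_k-\varphi_{k+1}).
$$
Hence $2\Delta_k\le\Delta_{k-1}+100\,C_1(\varphi_k-\varphi_{k+1})$. Summing, as in [3], proves finite length. The limit is critical by Theorem 2.7. ∎

## 3 Periodic orbits of PPDG

We now prove that a small modulus is an obstruction to convergence. For symmetric matrices $Q$ and $J$, let $\mathcal T(Q,J)$ be the linear map
$$
x^+=x-Qx-A^Ty,\qquad y^+=J\big(y+A(2x^+-x)\big).
$$
It is the linearization of (2.1) when $Q$ is the Hessian of $f$ and $J$ is the Jacobian of $\Pi:=\operatorname{prox}_{h^*}$.

### 3.1 An auxiliary lemma

The next lemma turns a neutral rotation of the linearization into an exact cycle. Building counterexamples by interpolating a cycle is a known technique [8]. Here the regularizer is prescribed, and $\Pi$ is assumed differentiable at only one point.

**Lemma 3.1.** Let $\Pi$ be differentiable at $\bar w$ with Jacobian $J$. Suppose that $\|Q\|<\ell$ and that $\mathcal T(Q,J)$ has a nonreal eigenvalue $z_0$ of modulus one. Then there are an offset $q\in\operatorname{dom}H-\operatorname{ran}A$ and a semialgebraic $\ell$-smooth function $f$, growing quadratically at infinity, such that PPDG for $f(x)+h(Ax+q)$ has a nonconstant periodic orbit.

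If $I-J$ is invertible and $\bar w-\Pi(\bar w)\in\operatorname{ran}A$, one can take $q=0$.

*Proof.* Writing $y^k=\Pi(w^k)$, the dual update with offset $q$ reads
$$
w^{k+1}=\Pi(w^k)+A(2x^{k+1}-x^k)+q .\tag{3.1}
$$

*Step 1: an approximate linear cycle.* Let $\xi$ be the primal part of an eigenvector for $z_0$. It is nonzero because $z_0I-J$ is invertible. After multiplication by a phase, $\xi_1=\operatorname{Re}\xi$ is nonzero and orthogonal to $\operatorname{Im}\xi$. For $z$ near $z_0$ define
$$
\omega(z)=(2z-1)(zI-J)^{-1}A\xi,\qquad \chi(z)=(1-z)\xi-A^TJ\omega(z)-Q\xi .
$$
The eigenvalue equations say that $\chi(z_0)=0$.

We can choose a primitive $N$-th root of unity $z$ with $N|z-z_0|$ arbitrarily small. Indeed, take $z=z_0$ if $z_0$ is a root of unity, and use Dirichlet's approximation theorem otherwise. Choose a symmetric $Q'$ of norm $O(|z-z_0|)$ with $Q'\xi_1=\operatorname{Re}\chi(z)$. Then $\chi(z)-Q'\xi=i\zeta$ for a real vector $\zeta=O(|z-z_0|)$.

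Put
$$
e^{i\theta_k}=e^{i\pi/(2N)}z^k,\qquad \xi^k=\operatorname{Re}(e^{i\theta_k}\xi),\qquad\omega^k=\operatorname{Re}(e^{i\theta_k}\omega(z)).
$$
These sequences have period $N$ and satisfy
$$
\begin{aligned}
\omega^{k+1}&=J\omega^k+A(2\xi^{k+1}-\xi^k),\\ 
\xi^k-\xi^{k+1}-A^TJ\omega^k&=(Q+Q')\xi^k-\zeta\sin\theta_k .
\end{aligned}\tag{3.2}
$$
Over one period, the numbers $\arccos(\cos\theta_k)$ are distinct odd multiples of $\pi/(2N)$. Thus $\sin\theta_k\ne0$. For $j\ne k$ in one period, the product formula for a difference of cosines and the concavity of the sine on $[0,\pi]$ give
$$
|\cos\theta_j-\cos\theta_k|\ge\big(|\sin\theta_j|+|\sin\theta_k|\big)\sin\frac\pi{2N}\ge\frac{|\sin\theta_j|+|\sin\theta_k|}N .
$$
Hence the open balls with centers $\xi^k$ and radii $\varrho_k=\|\xi_1\|\,|\sin\theta_k|/N$ are disjoint.

*Step 2: the dual update.* Let $\bar y=\Pi(\bar w)$, and write $\Pi(\bar w+u)=\bar y+Ju+\mathcal E(u)$. The remainder $\mathcal E$ is continuous and $o(\|u\|)$. Fix $\bar x$ and seek an $N$-periodic solution of the form
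$$
x^k=\bar x+\varepsilon\xi^k,\qquad w^k=\bar w+\varepsilon(\omega^k+\eta^k),\qquad q=\bar w-\bar y-A\bar x+\varepsilon\gamma .
$$
By (3.2), equation (3.1) becomes
$$
\eta^{k+1}-J\eta^k-\gamma=\varepsilon^{-1}\mathcal E\big(\varepsilon(\omega^k+\eta^k)\big).\tag{3.3}
$$
The left side, as a linear function of $(\eta,\gamma)$, maps onto the space of $N$-periodic sequences. Indeed, $\gamma$ supplies the constant Fourier mode, and $z'I-J$ is invertible for every root of unity $z'\ne1$. The right side tends to zero as $\varepsilon\downarrow0$, uniformly for bounded $\eta$. Composing with a linear right inverse and applying Brouwer's theorem gives solutions of (3.3) with $(\eta,\gamma)\to0$.

Under the additional hypotheses, the left side is already onto with $\gamma=0$. Choosing $A\bar x=\bar w-\bar y$ then gives $q=0$. In either case, $w^k-\Pi(w^k)\in\operatorname{dom}H$, so averaging (3.1) over a period shows that $q\in\operatorname{dom}H-\operatorname{ran}A$.

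*Step 3: the primal update.* By (3.2), the primal update holds exactly when
$$
\nabla f(x^k)=-A^T\bar y+(Q+Q')(x^k-\bar x)+\varepsilon\nu_k
$$
for certain vectors $\nu_k$, which tend to $-\zeta\sin\theta_k$ as $\varepsilon\downarrow0$.

Fix $\ell'\in(\|Q\|,\ell)$, and take $z$ close enough to $z_0$ that $\|Q+Q'\|\le\ell'$. Consider the quadratic with gradient $-A^T\bar y$ at $\bar x$ and Hessian $Q+Q'$. In orthonormal eigencoordinates centered at $\bar x$, it is a sum of univariate quadratics. Change the second derivative of each summand to $\ell'$ outside $[-1,1]$, keeping it $C^1$, and call the result $f_0$. With $\psi(u)=\max\{1-\|u\|^2,0\}^3$, set
$$
f(x)=f_0(x)+\sum_{k=1}^N\varepsilon\langle\nu_k,x-x^k\rangle\,\psi\Big(\frac{x-x^k}{\varepsilon\varrho_k}\Big).
$$
For small $\varepsilon$ this function has the required gradients. The added terms are nonzero on disjoint balls, and their Hessians have norm
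$$
O(\|\nu_k\|/\varrho_k)=O(N|z-z_0|)+o(1)\qquad(\varepsilon\downarrow0).
$$
Choosing first $z$ and then $\varepsilon$ makes this smaller than $\ell-\ell'$. ∎

### 3.2 Necessity of a positive modulus

**Theorem 3.2.** If $s<1/8$ and $\alpha L>4s$, then PPDG has a nonconstant periodic orbit on some problem (1.3) with a semialgebraic $L$-smooth loss that grows quadratically at infinity.

*Proof.* Choose $s_1$ with $s<s_1<\min\{1/8,\ell/4\}$. There are $W=\nabla^2H_\delta(u)$ and a unit vector $x$ such that $v=WAx\ne0$ and $b=A^Tv$ satisfy $\|b\|\le s_1\|v\|$. Choose the weight $t=5/(2\|v\|)$. Since $\delta W^2\preceq W$, we have $\delta\|v\|^2\le\langle b,x\rangle$. Therefore
$$
t\|b\|\le\frac52s_1,\qquad\lambda:=\frac{2\delta}t\le\frac45s_1<\frac1{10}.\tag{3.4}
$$

Put $\Gamma=I+(t-\delta)\nabla H_\delta$. The resolvent identity gives $\nabla H_t\circ\Gamma=\nabla H_\delta$, and $\Gamma$ has the Lipschitz inverse $I+(\delta-t)\nabla H_t$. Hence $\operatorname{prox}_{(th)^*}=t\nabla H_t$ is differentiable at $\Gamma(u)$, with Jacobian
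$$
J=tW\big(I+(t-\delta)W\big)^{-1}.
$$
On $\operatorname{ran}W$, write $W=(D+\delta I)^{-1}$ with $D\succeq0$. There we have $J=(I+D/t)^{-1}$.

Let $U$ be the orthogonal complement of $\ker D\cap\ker A^T$ in $\operatorname{ran}W$. Restrict $D$ to $U$ and put $B=P_UA$. Then $WA=(D+\delta I)^{-1}B$, and $\mathbb X\times U$ is invariant under $\mathcal T(Q,J)$ for every $Q$. On this subspace the eigenvalue equations are
$$
((z-1)I+Q)\xi+B^T\upsilon=0,\qquad((z-1)I+zD/t)\upsilon=(2z-1)B\xi .\tag{3.5}
$$
For real $z>1$, and for $z=-1$, they have a nonzero solution exactly when the symmetric matrix
$$
R(z)=(z-1)I+Q+(2z-1)B^T\big((z-1)I+zD/t\big)^{-1}B
$$
is singular.

Let $K=A^TWA$ and $P=I-xx^T$, and consider
$$
Q_\vartheta=\vartheta t(PKP-K)+\varepsilon I,\qquad0\le\vartheta\le1 .
$$
Since $Kx=b$, the Frobenius norm of $PKP-K$ is at most $\sqrt2\|b\|$. For small $\varepsilon>0$ we thus have
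$$
\|Q_\vartheta\|\le4s_1<\min\{1/2,\ell\},\qquad Q_\vartheta+tK\succ0 .
$$
We follow the spectrum on $\mathbb X\times U$ as $\vartheta$ varies.

*The numbers $\pm1$ are never eigenvalues.* For $z=1$, equations (3.5) give
$$
t\langle\xi,K\xi\rangle=t^{-1}\langle D\upsilon,(D+\delta I)^{-1}D\upsilon\rangle\le t^{-1}\langle\upsilon,D\upsilon\rangle=-\langle\xi,Q_\vartheta\xi\rangle .
$$
Thus $\xi=0$. Then $D\upsilon=0$ and $A^T\upsilon=0$, so $\upsilon=0$. For $z=-1$, we have $R(-1)\preceq Q_\vartheta-I/2\prec0$.

*At $\vartheta=0$ the spectral radius is less than one.* If $\upsilon=0$, then $z=1-\varepsilon$. Otherwise normalize $\|\upsilon\|=1$, and put $\kappa=\langle\upsilon,D\upsilon\rangle/t\ge0$ and $\beta=\|B^T\upsilon\|^2\le1$. These two numbers are not both zero. By (3.5), $z$ is a root of
$$
p(z)=(z-1+\varepsilon)(z-1+\kappa z)+\beta(2z-1).
$$
This real quadratic has leading coefficient $1+\kappa$ and satisfies
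$$
p(1)=\varepsilon\kappa+\beta>0,\qquad p(-1)\ge1-2\varepsilon>0,\qquad p(0)<1+\kappa .
$$
Both roots therefore lie in the open unit disc.

*At $\vartheta=1$ the spectral radius is greater than one.* For $z=1/(1-\lambda)$,
$$
R(z)=\lambda zI+Q_1+(1+\lambda)tB^T(D+2\delta I)^{-1}B .
$$
We have $(D+2\delta I)^{-1}\preceq(D+\delta I)^{-1}-\frac\delta2(D+\delta I)^{-2}$. Together with (3.4), this gives
$$
\langle x,R(z)x\rangle\le\varepsilon+\lambda\Big(z+t\langle b,x\rangle-\frac{t^2\|v\|^2}4\Big)\le\varepsilon+\lambda\Big(\frac{10}9+\frac5{16}-\frac{25}{16}\Big),
$$
which is negative for small $\varepsilon$. Since $R$ is positive definite for large arguments, it is singular at some real number greater than one.

By continuity, the spectral radius equals one for some $\vartheta$. The corresponding eigenvalue is not real. Lemma 3.1, applied to $th$, completes the proof. ∎

No point of a nonconstant periodic orbit is a fixed point. Theorems 2.7, 2.8 and 3.2 therefore give the characterization.

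**Theorem 3.3.** The bounds (1.4) hold for every $h$ with $h^{**}$ proper and every $A\ne0$. In particular, $\ell^*(h,A)>0$ if and only if $s(h,A)>0$.

## 4 Applications

We shall use the spectrum of $\mathcal T(-\rho I,P_U)$. By the singular value decomposition of $P_UA$, its eigenvalues other than $0$, $1$ and $1+\rho$ are the roots of
$$
z^2-(2+\rho-2\beta)z+(1+\rho-\beta),\tag{4.1}
$$
where $\beta\in(0,1]$ runs through the squared nonzero singular values. When $\rho=\beta$, these roots are nonreal and have modulus one.

### 4.1 Separable and polyhedral regularizers

Let $\mathbb Y=\mathbb R^m$, let $A_{\mathcal B}$ denote the submatrix with rows in $\mathcal B$, and put
$$
\sigma_0(A)=\min\{\sigma_{\min}(A_{\mathcal B}):\ \mathcal B\ne\emptyset,\ A_{\mathcal B}\text{ has independent rows}\}>0 .
$$
The inequality in (i) below comes from the classical bound on weighted pseudoinverses due to Dikin, Stewart and Todd [6, 13, 15]. We include its short proof.

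**Theorem 4.1.**

(i) If $h(u)=\sum_ih_i(u_i)$, then $s\ge\sigma_0(A)/\|A\|$. Equality holds if every $h_i^{**}$ has a kink and is affine on some nondegenerate interval.

(ii) If $H$ is polyhedral, then $s>0$. If also $s<1$, then $s^2-Cs^4\le\ell^*\le s^2$.

*Proof.* (i) Every $W=\nabla^2H_\delta(u)$ is diagonal and nonnegative. Let $v=WAx\ne0$. Consider the polyhedron of vectors $v'$ that vanish outside the support of $v$ and satisfy $A^Tv'=A^Tv$ and $v_i'v_i\ge0$ for all $i$. On this polyhedron,
$$
\sum_i|v_i'|\,|(Ax)_i|=\langle A^Tv,x\rangle,
$$
so it is bounded. Each vertex is supported on independent rows of $A$ and hence has norm at most $\|A^Tv\|/\sigma_0(A)$. The same bound holds for $v$, which is a convex combination of the vertices.

Under the additional hypothesis, each diagonal entry of $\delta W$ can be chosen independently to be $0$ or $1$. Thus $\mathcal V$ contains every nonzero vector supported on independent rows, and equality follows.

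(ii) For polyhedral $H$, the map $\nabla H_\delta$ is piecewise affine. Its linear parts are $P_U/\delta$, where $U$ runs through the finitely many subspaces parallel to the subdifferentials of $H$. Hence $s>0$. If $s<1$, it is a singular value of one of the matrices $P_UA$. By (4.1), Lemma 3.1 applies with $J=P_U$ and $Q=-s^2I$ for every $\ell>s^2$. Thus $\ell^*\le s^2$, and Theorem 2.8 gives the lower bound. ∎

The regularizers listed in [9] are $\ell_1$ and the box-constrained $\ell_0$, $\ell_p$ and SCAD penalties. Each is concave on either side of zero within its domain, so its convex envelope is piecewise linear with a kink at zero. Both parts of Theorem 4.1 apply, and all four have $s=\sigma_0(A)/\|A\|$.

### 4.2 The $\ell_0$ gradient model and the graph-guided fused lasso

Let $A$ be the discrete gradient of an $n\times n$ image, that is, the incidence matrix of the grid graph. Its row bases are the spanning trees, so $\sigma_0(A)^2$ is the least algebraic connectivity of a spanning tree. A connected graph on $N$ vertices has algebraic connectivity at least $4\sin^2(\pi/(2N))$, with equality for a path [7]. The grid has a Hamiltonian path, and $\|A\|^2=8\cos^2(\pi/(2n))$. For the $\ell_0$ gradient regularizer of [9] we obtain
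$$
s^2=\frac{\sin^2(\pi/(2n^2))}{2\cos^2(\pi/(2n))},\qquad \ell^*=\frac{\pi^2}{8n^4}\big(1+O(n^{-2})\big).
$$
The smallest nonzero singular value of $A$ would have suggested the much larger order $n^{-2}$. This threshold is a worst case over nonconvex losses. The denoising loss used in [9] is convex.

The order $n^{-4}$ does not depend on allowing offsets. Joining the odd rows of the grid at alternating ends gives an induced path with at least $n^2/2$ pixels. Let $\bar x$ vanish on this path and take small, distinct, nonzero values elsewhere. Choose $\bar y\in\partial H(A\bar x)$ to vanish on the edges of the path. Near $\bar y+A\bar x$, the map $\Pi$ is affine, and its linear part is the projection onto those edges.

Now take a quadratic $f$ with $\nabla f(\bar x)=-A^T\bar y$ and Hessian $-\rho I$, where $\rho$ is the least $\beta$ in (4.1). Then $\rho\le(4+o(1))s^2$, and the iteration has small invariant ellipses that contain no fixed point.

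For the fused lasso operator $A=[V;I]$, the threshold can be exponentially small. Let $V$ be the adjacency matrix of the bipartite graph on $\{1,\dots,n\}\cup\{1',\dots,n'\}$ in which $i$ is adjacent to $j'$ when $j-i\in\{0,1,3\}$. The singular values of $A$ lie in $[1,\sqrt{10}]$. The unprimed rows of $V$ and of $I$ together form an invertible matrix.

Let $\tau\approx-0.68$ solve $1+\tau+\tau^3=0$, and apply that matrix to the vector with entries $x_j=0$ and $x_{j'}=\tau^j$. At most three entries of the result are nonzero, and they are $O(|\tau|^n)$. Hence $\ell^*=O(|\tau|^{2n})$ for the regularizers of [9], although $A$ is well conditioned.

### 4.3 Isotropic total variation

Keep the discrete gradient $A$, and group the two differences at each pixel:
$$
h(Ax)=\lambda\sum_{i,j}\big\|(x_{i+1,j}-x_{i,j},\ x_{i,j+1}-x_{i,j})\big\|.
$$
Differences that leave the grid are omitted.

**Theorem 4.2.** Let $n\ge3$. For all $\lambda,\alpha,L>0$, there is a coercive semialgebraic $L$-smooth function $f$ such that PPDG for $f(x)+h(Ax)$ has a nonconstant periodic orbit.

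*Proof.* Consider an image $\bar x$ for which every block of $A\bar x$ is nonzero. Then $H=h$ is smooth near $A\bar x$. Let $W$ be its Hessian there, and let $U=\operatorname{ran}W$.

For $i,j<n$, let $(\gamma_{ij},\gamma_{ij}')$ be the unit direction of the corresponding block of $A\bar x$. The space $U$ is spanned by the perpendicular directions. Up to a common scale factor, the matrix $B$ of $P_UA$ in this basis has rows
$$
\xi\longmapsto\gamma_{ij}'(\xi_{i+1,j}-\xi_{i,j})-\gamma_{ij}(\xi_{i,j+1}-\xi_{i,j}).
$$
If all pixel values are distinct, then every $\gamma_{ij}'$ is nonzero. The rows are then triangular in the variables $\xi_{i+1,j}$, and hence independent.

Now take an image whose only coincidences are $\bar x_{12}=\bar x_{21}=\bar x_{22}$. Every block is still nonzero. The rows for the pixels $(1,1)$, $(1,2)$ and $(2,1)$ are multiples of
$$
\xi_{21}-\xi_{12},\qquad\xi_{22}-\xi_{12},\qquad\xi_{22}-\xi_{21},
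$$
and so are dependent. By continuity, some nearby image $\bar x$ with distinct values satisfies
$$
0<\beta:=\lambda_{\min}(BB^T)<\ell .
$$

By homogeneity, the Jacobian of $\Pi$ at $\bar w_t=A\bar x/t+\nabla H(A\bar x)$ is $J_t=tW(I+tW)^{-1}$. The matrix $I-J_t$ is invertible, $\bar w_t-\Pi(\bar w_t)=A\bar x/t$, and $J_t\to P_U$ as $t\to\infty$.

Let $z_0$ be a root of (4.1) for $\rho=\beta$. Take a small disc around $z_0$ that avoids the real axis and the other eigenvalues of $\mathcal T(-\beta I,P_U)$. For $\rho$ in a small closed interval around $\beta$, contained in $(0,\ell)$, the eigenvalues of $\mathcal T(-\rho I,P_U)$ in this disc stay away from its boundary and have modulus $\sqrt{1+\rho-\beta}$.

For large $t$, the largest modulus of an eigenvalue of $\mathcal T(-\rho I,J_t)$ in the disc is therefore a continuous function of $\rho$ that passes from below one to above one. It equals one for some $\rho$, and Lemma 3.1 applies with $q=0$. ∎

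## 5 Conclusion

PPDG with a scalar preconditioner admits a stepsize valid for all $L$-smooth losses, weights and offsets exactly when $s(h,A)>0$. Separable regularizers meet this condition for every operator, while isotropic total variation fails it. For polyhedral envelopes, the threshold is determined up to a relative error $O(s^2)$.

For general regularizers we have located the threshold only between the orders $s^2$ and $s$. We have not characterized convergence for one fixed weight and offset, where $s>0$ is proved only to be sufficient. The stochastic method of [9] is also left for future work.

## Appendix: Proof of Theorem 2.8

We combine inequalities between iterates up to three steps apart, in the spirit of the Zames–Falb multipliers used in [10]. All constants in $O(\cdot)$ below are absolute. Since $\ell\le s^2-Cs^4\le1/(4C)$, we may assume that $\ell$ is small.

It suffices to prove $\sum_k\Delta_k^2<\infty$. Suppose instead that $S_n=\sum_{k\le n}\Delta_k^2\to\infty$. The vectors $g^k$ are bounded, so the subgradient inequalities at $y^1$ and $y^k$ show that $h^*(y^k)$ is bounded. Since $\phi^*$ has an affine minorant, $\mathcal L_k$ and $G_k$ are bounded as well.

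For finite linear combinations $u,v$ of shifts of the sequences $d,e,a,c,r$, define
$$
[u,v]=\lim_n\frac1{S_n}\sum_{k\le n}\langle u_k,v_k\rangle,\qquad|u|=[u,u]^{1/2}.
$$
The limit is taken along one subsequence, chosen by a diagonal argument. Boundary terms and bounded telescoping sums contribute zero. In particular, the forward shift $z$ is an isometry with adjoint $z^{-1}$. Put
$$
T=2-z-z^{-1},\qquad b=(1-z)d=a+r .
$$
Then $[u,Tu]=|(1-z)u|^2\le4|u|^2$. We also have
$$
|d|^2+|e|^2=1,\qquad |r|\le\ell|d|,\qquad [a,d]=\tfrac12|b|^2-[r,d].\tag{A.1}
$$

*Step 1: rough estimates.* Averaging (2.6) gives $(1-\ell/2)|d|^2\le|c|^2+\ell|a||d|$. Hence
$$
(1-\ell)|d|^2\le|e|^2,\tag{A.2}
$$
and $|e|$ is bounded away from zero. Averaging (2.7) and using (A.1) gives
$$
\tfrac12|a|^2+\tfrac12|(1-z)c|^2\le2\ell|a|+\ell+\ell^2/2 .
$$
Therefore
$$
|a|^2+|b|^2+|(1-z)e|^2=O(\ell).\tag{A.3}
$$

*Step 2: an upper bound for the moving average of $a$.* Let $\gamma_k=g^{k+1}-g^k$, so that
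$$
\gamma=A(2-z^{-1})d-(1-z^{-1})e .
$$
Cyclic monotonicity of $\partial h^*$ gives $\sum_{i=0}^2\langle e_{k+i},g^{k+3}-g^{k+i}\rangle\ge0$. On average this is $[e,(3+2z+z^2)\gamma]\ge0$. Adding $2[e,\gamma]\ge0$ gives $[e,(5+2z+z^2)\gamma]\ge0$.

The symmetric part of $(5+2z+z^2)(1-z^{-1})$ is $T^2/2$. With $E=5z^{-1}+5+2z$, we also have
$$
(5+2z+z^2)(2-z^{-1})=8-E(1-z).
$$
Using (A.1) and $b=a+r$, we obtain
$$
\tfrac12|Te|^2\le8[a,d]-[a,Eb]=[a,(4-E)a]-[r,Yd]+O(\ell^2),
$$
where $Y=8-(8-E^*)(1-z)$.

The symmetric Laurent polynomial $Y^*Y-64$ vanishes at $z=1$, so it is divisible by $T$. Thus $|Yd|^2=64|d|^2+O(|b|^2)$. By (A.3),
$$
\big|[r,Yd]\big|\le\ell\Big(4|d|^2+\frac{|Yd|^2}{16}\Big)=8\ell|d|^2+O(\ell^2).
$$
The symmetric part of $4-E$ is $-8+\frac72T$, and $|Ta|\le|Te|$. Consequently,
$$
\big[a,\big(8-\tfrac72T+\tfrac12T^2\big)a\big]\le8\ell|d|^2+O(\ell^2).
$$
Let $\Lambda=(1+z+z^2)/3$. Then $\Lambda^*\Lambda=(1-T/3)^2$, and
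$$
8-\tfrac72T+\tfrac12T^2-8\Lambda^*\Lambda=\tfrac1{18}T(33-7T)\succeq0 .
$$
Together with (A.2), this yields
$$
|\Lambda a|^2\le\ell\,(1+O(\ell))\,|e|^2 .\tag{A.4}
$$

*Step 3: a lower bound for the same average.* Apply Lemma 2.3(ii) with $y'=y^{k+3}$, $y=y^k$ and $q=-e_{k+2}$. Averaging and the Cauchy–Schwarz inequality give
$$
[\Lambda e,z^2e]\le s^{-1}|e|\,|\Lambda a| .
$$
The symmetric part of $z^{-2}\Lambda$ is $1-\frac56T+\frac16T^2$. By (A.3), the left side is at least $(1-O(\ell))|e|^2$.

Combining this with (A.4) gives $s^2\le\ell+C'\ell^2$ for an absolute constant $C'$. For $C\ge C'$, this contradicts $\ell\le s^2-Cs^4$. Hence $\sum_k\Delta_k^2<\infty$, and the remaining conclusions follow as in Theorem 2.7. ∎
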